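\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{assumption}{Assumption}

\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\HX}{\mathcal H_X}
\newcommand{\HY}{\mathcal H_Y}
\newcommand{\Hn}{\mathcal H_X^{(m_x)}}
\newcommand{\HYn}{\mathcal H_Y^{(m_y)}}
\newcommand{\Ec}{\mathcal E}
\newcommand{\Nc}{\mathcal N}
\newcommand{\Rs}{\mathbb R}
\newcommand{\Gs}{\mathbb G}
\newcommand{\Xs}{\mathbb X}
\newcommand{\Se}{\Sigma_\epsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Efficient envelope-based partial least squares\\ in functional regression with growing bases}
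\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this article, we study the functional envelope-based partial least squares estimator of Wu, Antonelli and Su. Their root-$n$ theorem requires fixed, finite sets of basis functions that represent the regression coefficient exactly. We allow arbitrary bases of growing size, in a setting with a finite-dimensional predictor envelope that contains theirs as a special case. With $o(n)$ predictor basis functions, the estimation error is of order $n^{-1/2}$ plus an approximation error, with a constant that does not grow with the bases. When the approximation error is negligible, the estimator is asymptotically Gaussian in Hilbert--Schmidt norm, and it is efficient if the response basis also has size $o(n)$. Neither the finiteness of the envelope nor the growth condition can be dropped. The proofs rest on a form of the likelihood equation in which the sample covariance is not inverted. This equation also gives an efficient estimator that needs no predictor basis, and it extends the limit theorem to logistic and Poisson regression.
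\end{abstract}

\section{Introduction}

Regression on a random function is an ill-posed problem. The covariance operator of the predictor has no bounded inverse, so the variance of least squares diverges as basis functions are added, and the best rates over smoothness classes are slower than $n^{-1/2}$ \cite{HH}. Partial least squares (PLS) is a common way to regularize the problem. Its functional version was shown to be consistent in \cite{DH}, and nearly optimal nonparametric rates were obtained in \cite{BCT}.

Envelope models \cite{CLC} give PLS a population target, the predictor envelope, together with a likelihood for estimating it \cite{CHS,CZ}. The efficiency theory for this likelihood was developed for a fixed number of predictors. Work in growing dimension includes sparse envelopes \cite{ZS}, prediction rates for the PLS algorithm \cite{CF}, and limiting risks when the predictor covariance is known \cite{JK}. For functional data, \cite{ZWW} estimate an envelope by moments from a Krylov sequence, and \cite{SLC} formulate function-on-function regression with finite-dimensional, or eigen-sparse, envelopes. More recently, \cite{So} pointed out that the likelihood criterion is generally undefined in a Hilbert space. That paper adds a ridge $\lambda$ and obtains the rate $\lambda^{-3/2}n^{-1/2}$ for a response envelope that equals the range of the coefficient.

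The closest work is that of Wu, Antonelli and Su \cite{WAS}. Their functional envelope-based PLS (FEPLS) estimator projects the predictor and the response on $m_x$ and $m_y$ basis functions and then maximizes the envelope likelihood. Their main theorem states that the mean squared error is $O(1/n)$, provided that $m_x$ and $m_y$ are fixed and the chosen functions represent the coefficient exactly. For growing bases they show consistency, without a rate, along an unspecified sequence of dimensions and with the true eigenfunctions of the predictor as the basis.

This leaves open whether FEPLS keeps the root-$n$ rate on a generic basis, how large that basis may be, and whether the likelihood remains efficient in infinite dimension. We answer these three questions for models with a finite-dimensional envelope. Theorem \ref{thm:rate} gives a risk bound with a dimension-free constant for $m_x=o(n)$, and contains the theorem of \cite{WAS}. Theorems \ref{thm:clt} and \ref{thm:eff} give the limit law and show that it is optimal. Theorem \ref{thm:nec} shows that no estimator has a locally uniform root-$n$ rate when the envelope is infinite-dimensional, and that FEPLS can diverge when $m_x$ is any fixed fraction of $n$. Theorem \ref{thm:free} removes the predictor basis altogether, and Theorem \ref{thm:glm} treats generalized linear models.

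\section{Review of the envelope likelihood and FEPLS}

For $X\in\Rs^{m_x}$ and $Y\in\Rs^{m_y}$ in a Gaussian linear model, the maximum likelihood estimator of a $k$-dimensional predictor envelope is the span of a minimizer of
\begin{equation}\label{eq:classical}
\log|G^TS_{X|Y}G|+\log|G^TS_X^{-1}G|,\qquad G^TG=I_k .
\end{equation}
Here $S_X$ is the sample covariance of $X$, and $S_{X|Y}$ is that of its residuals from regression on $Y$ \cite{CHS}. The coefficient is then estimated by regressing $Y$ on $G^TX$.

FEPLS applies this procedure to the projections of functional data on subspaces $\Hn$ and $\HYn$. Theorem 1 of \cite{WAS} keeps these subspaces fixed and uses the true envelope dimension of the projected model. It states that $nE\|\hat B-B\|_{op}^2$ stays bounded if the coefficient $B$ satisfies
\begin{equation}\label{eq:WAS}
\ran(B^*)\subseteq\Hn,\qquad \ran(B)\subseteq\HYn .
\end{equation}
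The fixed-dimensional argument does not extend to $m_x\to\infty$, because $S_X^{-1}$ in \eqref{eq:classical} then diverges.

\section{Notations and definitions}

Throughout, $\HX$ and $\HY$ are real separable Hilbert spaces of finite or infinite dimension. Several functional predictors are covered by taking $\HX$ to be a product. We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_2$ for the Hilbert--Schmidt norm, $|A|$ for the determinant of a matrix, and $(f\otimes g)h=f\ip gh$. A \textbf{$k$-frame} is an isometry $G:\Rs^k\to\HX$, and $Q_G=I-GG^*$.

Given a covariance operator $\Sigma$ on $\HX$ and a bounded $B:\HX\to\HY$, the \textbf{predictor envelope} $\Ec$ is the smallest reducing subspace of $\Sigma$ that contains $\ran(B^*)$. Suppose that $u=\dim\Ec$ is finite. We let $\Phi=(\phi_1,\dots,\phi_u)$ be a frame of eigenvectors of $\Sigma$ spanning $\Ec$, and put
\[
\Delta=\Phi^*\Sigma\Phi=\operatorname{diag}(\delta_1,\dots,\delta_u),\qquad Q=Q_\Phi,\qquad \Sigma_0=Q\Sigma Q,\qquad \eta^*=B\Phi .
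\]
Thus $B=\eta^*\Phi^*$. Finally, $\{e_j\}$ is an orthonormal basis of $\Ec^\perp$ with $\Sigma e_j=\omega_je_j$.

\section{Functional predictor envelope linear model}

\subsection{Model and assumptions}

We observe $n$ independent copies of $(X,Y)$, where
\[
Y=BX+\epsilon,\qquad X\sim N(0,\Sigma),\qquad \epsilon\sim N(0,\Se).
\]
The elements $X$ and $\epsilon$ are independent, and $\Sigma$ and $\Se$ are injective. As in \cite{WAS}, the means are taken to be zero; centering the sample would only replace $n$ by $n-1$.

\begin{assumption}[Envelope]\label{as:env}
$1\le u<\infty$ and $\ran(B)\subseteq\ran(\Se^{1/2})$.
\end{assumption}

The range condition is automatic for a vector response. For a functional response, it prevents a linear combination of $\Phi^*X$ from being determined by $Y$ without error. It allows us to write $\eta^*=\Se^{1/2}V$ and to define
\begin{equation}\label{eq:N}
K=V^*V,\quad \Lambda=(\Delta^{-1}+K)^{-1},\quad \Gamma=\Phi\Lambda\Phi^*+\Sigma_0,\quad N(\omega)=\Delta-2\omega I+\omega^2\Lambda^{-1}.
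\end{equation}
On operators $Z:\Rs^u\to\HX$, define
\[
\Nc Z=Z\Delta-2\Sigma_0Z+\Sigma_0^2Z\Lambda^{-1}.
\]

\begin{proposition}\label{prop:N}
Under Assumption \ref{as:env}, the following hold.

(i) $\Ec=\spn\{\Sigma^kB^*y:\ y\in\HY,\ 1\le k\le u\}$.

(ii) There is $c>0$ such that $N(\omega)\ge cI$ for $0\le\omega\le\|\Sigma\|$, and $\Nc$ has a bounded inverse.
\end{proposition}

Part (i) is the familiar Krylov description of the envelope \cite{CHS,ZWW}. Part (ii) holds even if some $\delta_l$ equals some $\omega_j$, so none of our results requires simple eigenvalues.

Let $P_n$ and $R_n$ be the projections on nonrandom subspaces $\Hn$ and $\HYn$, which may now depend on $n$.

\begin{assumption}[Bases]\label{as:basis}
$P_n\to I$ and $R_n\to I$ strongly, $m_x/n\to0$, and $m_y/n\to\kappa\in[0,1)$.
\end{assumption}

\subsection{Estimation}

Define $\Xs:\HX\to\Rs^n$ by $\Xs f=(\ip{X_i}{f})_{i\le n}$. Let $\Pi$ be the $n\times n$ residual projection for regression on the $m_y$ coordinates of $R_nY$, and let $\nu=n-m_y$. Put
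\[
\hat S=\frac{\Xs^*\Xs}{n},\quad \hat T=\frac{\Xs^*\Pi\Xs}{\nu},\quad \hat S_{YX}=\frac1n\sum_iY_i\otimes X_i,\quad S=P_n\hat SP_n,\quad T=P_n\hat TP_n .
\]
When $m_x\le\nu$, both $S$ and $T$ are almost surely invertible on $\Hn$. Let $\hat G_k$ be a global minimizer, over $k$-frames in $\Hn$, of
\[
J_n(G)=\log|G^*TG|+\log|G^*S^{-1}G| .
\]
This criterion differs from \eqref{eq:classical} by the constant $k\log(n/\nu)$. The FEPLS estimator with working dimension $k$ is therefore
\[
\hat B_k=R_n\hat S_{YX}H(\hat G_k;S),\qquad H(G;S)=G(G^*SG)^{-1}G^* .
\]
For $k=0$ we set $J_n=0$ and $\hat B_0=0$. The bases enter the theory through
\[
B_n=R_nBP_n,\qquad a_n=\|\Sigma(I-P_n)\Phi\|,
\]
and through the smallest eigenvalue $\ell_n$ of $\Sigma_n=P_n\Sigma P_n$ on $\Hn$. Under our assumptions, $B_n\to B$ and $a_n\to0$.

When $u$ is unknown, we use a penalized criterion of the type studied in fixed dimension by \cite{ZM}:
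\begin{equation}\label{eq:pen}
\hat u=\argmin_{0\le k\le m_x}\{J_n(\hat G_k)+k\rho_n\},\qquad \rho_n\to0,\qquad a_n+\sqrt{\frac{m_x+\log n}{n}}=o(\rho_n).
\end{equation}
For example, $\rho_n=\{(m_x+\log n)/n\}^{1/3}$ is allowed whenever $a_n=O(n^{-1/2})$.

The next proposition eliminates $S^{-1}$ from the likelihood equation. Define
\begin{equation}\label{eq:Psi}
\Psi(G;S,T)=Q_GSG-Q_GSQ_G\,TG\,(G^*TG)^{-1}.
\end{equation}

\begin{proposition}\label{prop:score}
Every minimizer $\hat G_k$ satisfies $\Psi(\hat G_k;S,T)=0$.
\end{proposition}

Only a $k\times k$ matrix is inverted in \eqref{eq:Psi}, so $\Psi$ is smooth in operator norm. We will see that its derivative at the truth is $-\Nc$, which is boundedly invertible. The likelihood equation is thus well posed in infinite dimension, although the likelihood itself is not.

\subsection{Theoretical properties of FEPLS estimators}

From now on, $\hat B$ denotes either $\hat B_u$, or $\hat B_{\hat u}$ with a penalty satisfying \eqref{eq:pen}. The following is our main result.

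\begin{theorem}\label{thm:rate}
Let Assumptions \ref{as:env} and \ref{as:basis} hold.

(i) $P(\hat u=u)\to1$ and $\|\hat B-B_n\|_2=O_p(n^{-1/2}+a_n)$.

(ii) Suppose also that $\log(1/\ell_n)$ is $o(n)$ in the case of $\hat B_u$, or $o(n\rho_n^2)$ in the case of $\hat B_{\hat u}$. Then, for all large $n$,
\[
E\|\hat B-B\|_2^2\le\|B-B_n\|_2^2+C\Big(\frac1n+a_n^2\Big),
\]
where $C$ depends only on $\kappa$ and the law of $(X,Y)$. The condition on $\ell_n$ is not needed if $\hat B$ is projected on the Hilbert--Schmidt ball of radius $n$.
\end{theorem}

To recover Theorem 1 of \cite{WAS}, assume \eqref{eq:WAS} and apply Theorem \ref{thm:rate} to the projected pair, taking the two fixed subspaces as $\HX$ and $\HY$. Apart from the trivial case $B=0$, all the hypotheses then hold automatically, with $B_n=B$ and $a_n=0$. In \cite{WAS} the moment bound is inferred from convergence in distribution; our proof supplies the uniform integrability that this step requires.

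The new range of application is much wider. Let $X$ be Brownian motion, let $Y$ be a vector, and use step functions on $m_x$ equal cells. Under Assumption \ref{as:env}, $\ran(B^*)$ consists of finite sums of sinusoids, so \eqref{eq:WAS} fails for every $m_x$. However, $a_n+\|B-B_n\|_2=O(1/m_x)$ and $\ell_n\ge1/(12m_x^2)$. The risk is therefore $O(1/n)$ whenever $\sqrt n\le m_x=o(n)$.

To describe the limit law, let $N_\kappa(\omega)=N(\omega)+\frac{\kappa}{1-\kappa}\,\omega^2\Lambda^{-1}$. Take independent elements
\[
\zeta_l\sim N(0,\Se),\qquad z_j\sim N\big(0,\ \omega_jN(\omega_j)^{-1}N_\kappa(\omega_j)N(\omega_j)^{-1}\big),
\]
and set
\[
\Gs_\kappa=\sum_{l=1}^u\delta_l^{-1/2}\zeta_l\otimes\phi_l+\sum_j(\eta^*z_j)\otimes e_j .
\]
The series converges in Hilbert--Schmidt norm, by Proposition \ref{prop:N} and $\sum_j\omega_j<\infty$.

\begin{theorem}\label{thm:clt}
Let Assumptions \ref{as:env} and \ref{as:basis} hold, and let $a_n+\|B-B_n\|_2=o(n^{-1/2})$. Then
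\[
\sqrt n(\hat B-B)\overset d\to\Gs_\kappa
\]
in the space of Hilbert--Schmidt operators. Under the condition of Theorem \ref{thm:rate}(ii), also $nE\|\hat B-B\|_2^2\to E\|\Gs_\kappa\|_2^2$. For $\kappa=0$ this limit is
\[
\tr(\Se)\tr(\Delta^{-1})+\sum_j\omega_j\tr\{\eta^*N(\omega_j)^{-1}\eta\}.
\]
\end{theorem}

In finite dimension, $\Gs_0$ is the limit found in \cite{CHS}. An immaterial direction adds a term of order $\omega_j$ to the risk of FEPLS, whereas it adds $\tr(\Se)/\omega_j$ to that of least squares. This is why the basis can be enlarged at no first-order cost.

\subsection{Efficiency}

Let $\mathcal T$ be the linear space of pairs $h=(F,Z)$ of operators on $\Rs^u$, where $\ran(F)$ lies in the span of finitely many eigenvectors of $\Se$ and $\ran(Z)$ lies in the span of finitely many $e_j$. Keep $\Se$ fixed and put
\[
O_h=\exp(Z\Phi^*-\Phi Z^*),\qquad \Sigma^h=O_h\Sigma O_h^*,\qquad B^h=(\eta^*+F)\Phi^*O_h^* .
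\]
The model indexed by $h/\sqrt n$ satisfies Assumption \ref{as:env}, with the same $u$, for all large $n$. Write $E_{n,h}$ for expectation under it. An estimator $\tilde B$ is \textbf{regular} if, under these models, $\sqrt n(\tilde B-B^{h/\sqrt n})$ has a limit law that does not depend on $h$.

\begin{theorem}\label{thm:eff}
Under Assumption \ref{as:env}, the limit law of any regular estimator is that of $\Gs_0$ plus an independent element. Moreover, every estimator satisfies
\begin{equation}\label{eq:LAM}
\sup_{\mathcal T_0\subset\mathcal T\text{ finite}}\ \liminf_{n\to\infty}\ \max_{h\in\mathcal T_0}\ nE_{n,h}\|\tilde B-B^{h/\sqrt n}\|_2^2\ \ge\ E\|\Gs_0\|_2^2 .
\end{equation}
In the setting of Theorem \ref{thm:clt} with $\kappa=0$, $\hat B$ is regular with limit $\Gs_0$. Under the condition of Theorem \ref{thm:rate}(ii), it attains equality in \eqref{eq:LAM}.
\end{theorem}

If $\kappa>0$ and $\Ec\ne\HX$, then $E\|\Gs_\kappa\|_2^2>E\|\Gs_0\|_2^2$. A response basis of size proportional to $n$ therefore preserves the rate but loses efficiency.

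\subsection{Necessity of the conditions}

\begin{theorem}\label{thm:nec}
(i) Suppose that $\dim\Ec=\infty$ and $\ran(B)\subseteq\ran(\Se^{1/2})$, and let $\Sigma$ and $\Se$ be known. For $\delta>0$, let $\mathcal B$ be the set of $B'$ with $\|B'-B\|\le\delta$, $\ran(B')\subseteq\ran(B)$ and $\ran(B'^*)\subseteq\Ec$. Then, for every estimator and every $M$,
\[
\sup_{B'\in\mathcal B}P_{B'}(\sqrt n\|\tilde B-B'\|>M)\to1 .
\]

(ii) Let $Y$ be scalar, let the ordered eigenvalues of $\Sigma$ satisfy $\lambda_j\asymp j^{-\vartheta}$ with $\vartheta>1$, and let $\Hn$ be spanned by the first $m_x$ eigenvectors. Suppose that $\gamma n\le m_x\le n-1$ for some $\gamma\in(0,1)$. There is $r_0=r_0(\gamma,\Sigma)>0$ such that, if $\Var(BX)/\Var(Y)<r_0$, then
\[
\min_{1\le k\le m_x}\|\hat B_k\|\overset p\to\infty .
\]
\end{theorem}

Part (ii) applies when $B$ is a small nonzero multiple of the first eigenfunction. In that case $u=1$, condition \eqref{eq:WAS} holds for every $n$, and there is no approximation error, yet no choice of working dimension makes FEPLS consistent. Hence $m_x=o(n)$ is the exact growth condition for Theorem \ref{thm:rate}.

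\subsection{Estimation without a predictor basis}

If the eigenfunctions are approximated very slowly, there may be no $m_x=o(n)$ with negligible approximation error. Since \eqref{eq:Psi} makes sense on all of $\HX$, we can then omit the projection. We start from a Krylov moment estimator in the spirit of \cite{ZWW} and apply Le Cam's one-step device. Let $\tilde G$ be a frame of the eigenvectors of
\[
\hat M=\sum_{k\ge0}\frac1{k!}\hat S^k\hat S_{YX}^*\hat S_{YX}\hat S^k
\]
whose eigenvalues exceed $n^{-1/4}$. With $\tilde S_0=Q_{\tilde G}\hat SQ_{\tilde G}$, let $\tilde Z$ solve
\begin{equation}\label{eq:newton}
Z(\tilde G^*\hat S\tilde G)-2\tilde S_0Z+\tilde S_0^2Z(\tilde G^*\hat T\tilde G)^{-1}=\Psi(\tilde G;\hat S,\hat T).
\end{equation}
In an eigenbasis of $\tilde S_0$, this splits into small linear systems, so no optimization over subspaces is involved. Set $\check B=\hat S_{YX}H(\tilde G+\tilde Z;\hat S)$, or $\check B=0$ if one of the inverses does not exist.

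\begin{theorem}\label{thm:free}
Let Assumption \ref{as:env} hold, let $R_n\to I$ strongly, and let $m_y=o(n)$. Then $\sqrt n(\check B-B)\overset d\to\Gs_0$, and $\check B$ is regular.
\end{theorem}

This result needs no knowledge of $u$, no rate of approximation, and no condition on the decay of the eigenvalues.

\subsection{Confidence intervals}

For $x\in\HX$ and $y\in\HY$, the variance of $\ip y{\Gs_0x}$ is
\[
v=\ip y{\Se y}\ip x{\Phi\Delta^{-1}\Phi^*x}+\big\langle x\otimes\eta y,\ \Sigma_0\Nc^{-1}(x\otimes\eta y)\big\rangle_2 .
\]
Since $\Lambda=\Phi^*\Gamma\Phi$, this is a norm-continuous function of $(\Phi,\Sigma,\Gamma,B,\Se)$, and it is unchanged by rotating $\Phi$. Substituting $\hat G_{\hat u}$, $\hat S$, $\hat T$, $\hat B$ and the residual covariance gives a consistent estimator $\hat v$. In the setting of Theorem \ref{thm:clt} with $\kappa=0$ and $v>0$, the interval $\ip y{\hat Bx}\pm1.96\,(\hat v/n)^{1/2}$ is thus an asymptotic 95\% confidence interval for $\ip y{Bx}$.

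\section{Generalized functional envelope linear model}

\subsection{Model and estimation}

Keep $X\sim N(0,\Sigma)$. Let $Y$ given $X$ have density $\exp\{y\theta-b(\theta)\}$ with respect to a fixed measure, where $\theta=\alpha+\ip\beta X$. We assume that $b$ is finite on $\Rs$, that $b''>0$, and that $|b'''(t)|\le Ce^{C|t|}$. Logistic and Poisson regression satisfy these conditions. The envelope is that of $B=\ip\beta\cdot$, so $\beta=\Phi\eta$ with $\eta\in\Rs^u$.

The generalized FEPLS (GFEPLS) estimator of \cite{WAS}, which builds on \cite{CZ}, is $(\hat\alpha,\hat\beta)=(\hat\alpha,\hat G\hat\eta)$, where $(\hat\alpha,\hat\eta,\hat G)$ minimizes
\begin{equation}\label{eq:glm}
\frac2n\sum_i\big\{b(a+\ip{Gv}{X_i})-Y_i(a+\ip{Gv}{X_i})\big\}+\hat D(G),\qquad \hat D(G)=\log|G^*SG|+\log|G^*S^{-1}G|,
\end{equation}
over $a\in\Rs$, $v\in\Rs^u$ and $u$-frames $G$ in $\Hn$.

\subsection{Theoretical properties of GFEPLS estimators}

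Let $\xi=\Phi^*X$, $\bar w=Eb''(\theta)$ and $\mathcal I=E\{b''(\theta)(1,\xi)\otimes(1,\xi)\}$. Define $N(\omega)$ by \eqref{eq:N} with $K=\bar w\eta\eta^T$.

\begin{theorem}\label{thm:glm}
Suppose that $1\le u<\infty$, $P_n\to I$ strongly, $m_x=o(n)$ and $\|(I-P_n)\Phi\|=o(n^{-1/2})$. Then \eqref{eq:glm} has a minimizer with probability tending to one, and in $\Rs\times\HX$,
\[
\sqrt n(\hat\alpha-\alpha,\ \hat\beta-\beta)\overset d\to\Big(\zeta_0,\ \Phi\zeta+\sum_j(\eta^Tz_j)e_j\Big),
\]
where $(\zeta_0,\zeta)\sim N(0,\mathcal I^{-1})$ and the $z_j\sim N(0,\omega_jN(\omega_j)^{-1})$ are independent.
\end{theorem}

For canonical links, this extends the limit theorem of \cite{WAS} from a fixed basis containing $\beta$ to growing bases.

\section{Discussion}

We have shown that the root-$n$ rate of FEPLS does not depend on choosing a finite basis that represents the coefficient. When the envelope is finite-dimensional, the likelihood regularizes the problem by itself, and it remains efficient on any sufficiently accurate bases of size $o(n)$.

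Several questions remain. Our results concern Gaussian predictors whose basis coordinates are observed exactly, and the results for FEPLS and GFEPLS concern global optimizers. The penalty in \eqref{eq:pen} is heavier than BIC, which \cite{WAS} use in practice and about which we make no claim. We have not shown that the range condition in Assumption \ref{as:env} is necessary. It would also be useful to compare $\hat B$ and $\check B$ numerically and to allow $u$ to grow with $n$.

\appendix
\section{Proof}

Constants $C,c>0$ depend only on $\kappa$ and the law of $(X,Y)$, and all statements are for large $n$. Write $\xi=\Phi^*X$, $x_j=\ip X{e_j}$, $P_n^\perp=I-P_n$ and $\hat U=n^{-1}\sum_i\epsilon_i\otimes X_i$, so that $\hat S_{YX}=B\hat S+\hat U$. The $x_j$ are independent of each other and of $(\xi,Y)$. On operators of bounded rank we use the equivalence of $\|\cdot\|$ and $\|\cdot\|_2$ without comment.

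\subsection{Proof of Proposition \ref{prop:N}}

\begin{proof}
(i) The span of the $\Sigma^kB^*y$ with $0\le k<u$ lies in $\Ec$. It is invariant under $\Sigma$ by the Cayley--Hamilton theorem, hence reducing, hence equal to $\Ec$. Now apply $\Sigma$, which maps $\Ec$ onto itself.

(ii) We have $N(\omega)=(\Delta-\omega I)\Delta^{-1}(\Delta-\omega I)+\omega^2K$. Suppose that $v^TN(\omega)v=0$ with $v\ne0$. Then $\Delta v=\omega v$, so $\omega>0$, $Kv=0$ and $\eta^*v=0$. Thus $\Phi v$ is an eigenvector of $\Sigma$ orthogonal to $\ran(B^*)$. Its orthogonal complement in $\Ec$ is a smaller reducing subspace containing $\ran(B^*)$, which is a contradiction. (This is the Hautus test of control theory.) Compactness of $[0,\|\Sigma\|]$ gives the uniform bound. Finally, $(\Nc Z)^*e=N(\omega)Z^*e$ whenever $\Sigma_0e=\omega e$, and such vectors form an orthonormal basis of $\HX$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:score}}

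\begin{proof}
For a frame $G$ in $\Hn$, let $L=S^{-1}G(G^*S^{-1}G)^{-1}$. Since $G^*L=I$, we have $L=G+Q_GL$. Since $Q_GSL=0$, it follows that
\begin{equation}\label{eq:L}
Q_GSG+Q_GSQ_GL=0 .
\end{equation}
The derivative of $J_n$ in a direction $Z$ with $G^*Z=0$ and $\ran(Z)\subseteq\Hn$ is $2\tr[Z^*\{TG(G^*TG)^{-1}+L\}]$. At a minimizer, therefore, $Q_GL=-Q_GTG(G^*TG)^{-1}$. Substitute this in \eqref{eq:L}.
\end{proof}

\subsection{Auxiliary results}

For $Z:\Rs^u\to\Ec^\perp$, let $G(Z)=(\Phi+Z)(I+Z^*Z)^{-1/2}$. A $u$-frame $G$ with $\|Q_G\Phi\|<1$ has the same range as $G(Z)$ for $Z=QG(\Phi^*G)^{-1}$, which we call its coordinate. The numbers $\|Q_G\Phi\|$ and $\|Z\|$ are the sine and the tangent of the largest principal angle between $\ran(G)$ and $\Ec$. Let $Z_n$ be the coordinate of $P_n\Ec$ and let $\Phi_n=G(Z_n)$. Then $Z_n\to0$, and $\Phi_n=P_n\Phi C_n$ with $C_n\to I$ and $|C_n|^{-2}=|\Phi^*P_n\Phi|$.

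By Gaussian conditioning,
\[
\Gamma_n:=\Var(X\mid R_nY)=\Phi\Lambda_n\Phi^*+\Sigma_0,\quad \Lambda_n=(\Delta^{-1}+K_n)^{-1},\quad K_n=\eta R_n(R_n\Se R_n)^{-1}R_n\eta^* .
\]
Here $K_n=V^*\tilde R_nV$, where $\tilde R_n$ projects on $\ran(\Se^{1/2}R_n)$. Since $\ran(\Se^{1/2})$ is dense, $\tilde R_n\to I$ strongly. Hence $K_n\to K$, $\Lambda_n\to\Lambda$ and $\Gamma_n\to\Gamma$.

For a frame $G$ in $\Hn$, define
\begin{align*}
\bar J_n(G)&=\log|G^*\Gamma_nG|+\log|G^*\Sigma_n^{-1}G|, & J_n^*&=\log|\Lambda_n|-\log|\Delta|,\\
D_n(G)&=\log|G^*\Sigma G|+\log|G^*\Sigma_n^{-1}G|, & W(G)&=\Var(\xi\mid G^*X).
\end{align*}
In the next two lemmas, $G_n$ is a sequence or subsequence of frames in $\Hn$ of arbitrary dimensions. We call $f\in\HX$ \emph{reachable} if $\Sigma^{1/2}(g_n-f)\to0$ for some $g_n\in\ran(G_n)$.

\begin{lemma}\label{lem:id}
We have $D_n\ge0$. If $D_n(G_n)\to0$ and every element of $\ran(B^*)$ is reachable, then $Q_{G_n}\Phi\to0$.
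\end{lemma}

\begin{proof}
Let $G_0$ complete $G$ to an orthonormal basis of $\Hn$. The identity $|G_0^*\Sigma G_0|=|\Sigma_n|\,|G^*\Sigma_n^{-1}G|$ gives $D_n(G)=-\sum_i\log(1-r_i^2)\ge\max_ir_i^2$, where the $r_i$ are the canonical correlations between $G^*X$ and $G_0^*X$. So $\ip h{\Sigma g}^2\le D_n(G)\ip h{\Sigma h}\ip g{\Sigma g}$ for $g\in\ran(G)$ and $h\in\ran(G_0)$. Therefore
\[
\|Q_G\Sigma_ng\|^2\le\|\Sigma\|\,D_n(G)\,\ip g{\Sigma g},\qquad g\in\ran(G).
\]
If $f$ is reachable through $g_n$, then $\ip{g_n}{\Sigma g_n}$ is bounded and $\Sigma_ng_n=P_n\Sigma g_n\to\Sigma f$. The last display gives $Q_{G_n}\Sigma f\to0$. In particular, $\Sigma f$ is reachable. By induction, $Q_{G_n}\Sigma^kB^*y\to0$ for all $y$ and all $k\ge1$. Proposition \ref{prop:N}(i) completes the proof.
\end{proof}

\begin{lemma}\label{lem:pop}
(i) $\bar J_n\ge J_n^*$, and $\bar J_n(G_n)-J_n^*\to0$ implies $Q_{G_n}\Phi\to0$.

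(ii) $\bar J_n(\Phi_n)-J_n^*\le Ca_n$ and $D_n(\Phi_n)\le Ca_n$.
\end{lemma}

\begin{proof}
(i) For nondegenerate jointly Gaussian vectors, $|\Var(U\mid U')|/|\Var(U)|$ is symmetric in $U$ and $U'$. Apply this to $(G^*X,R_nY)$ and to $(\xi,R_nY)$, and note that $\Var(R_nY\mid G^*X)=R_n\{\Se+\eta^*W(G)\eta\}R_n$. This gives
\[
\bar J_n(G)-J_n^*=D_n(G)+\log|I+K_nW(G)|\ge D_n(G)+\log[1+\tr\{K_nW(G)\}]\ge0 .
\]
If the left side tends to zero along $G_n$, then $D_n(G_n)\to0$. Also $\tr\{KW(G_n)\}\to0$, because $0\le W\le\Delta$ and $K_n\to K$. For $y\in\HY$,
\[
\min_{g\in\ran(G_n)}\|\Sigma^{1/2}(g-B^*y)\|^2=(\eta y)^TW(G_n)\,\eta y\le\|\Se^{1/2}y\|^2\tr\{KW(G_n)\}\to0 .
\]
So Lemma \ref{lem:id} applies.

(ii) For $v\in\Rs^u$,
\[
\ip{P_n\Phi v}{\Sigma_n^{-1}P_n\Phi v}=\sup_{h\in\Hn}\{2\ip{\Phi v}h-\ip h{\Sigma h}\}\le v^T\Delta^{-1}v .
\]
Hence $\bar J_n(\Phi_n)\le\log|\Phi^*P_n\Gamma_nP_n\Phi|-\log|\Delta|-2\log|\Phi^*P_n\Phi|$. Since $\Gamma_n\Phi=\Phi\Lambda_n$, both $\Phi^*P_n\Gamma_nP_n\Phi-\Lambda_n$ and $\Phi^*P_n\Phi-I$ are $O(\|P_n^\perp\Phi\|^2)$. Moreover,
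\[
\|P_n^\perp\Phi\|^2=\|\Phi^*P_n^\perp\Phi\|=\|\Delta^{-1}\Phi^*\Sigma P_n^\perp\Phi\|\le Ca_n .
\]
The same argument with $\Sigma$ in place of $\Gamma_n$ bounds $D_n(\Phi_n)$.
\end{proof}

\begin{lemma}\label{lem:lin}
As $(Z,Z',S',T')\to(0,0,\Sigma,\Gamma)$ in operator norm,
\begin{align}
\Psi(G(Z);S',T')-\Psi(G(Z');S',T')&=-\Nc(Z-Z')+o(\|Z-Z'\|),\label{eq:lin1}\\
BS'\{H(G(Z);S')-H(G(Z');S')\}&=\eta^*(Z-Z')^*+o(\|Z-Z'\|).\label{eq:lin2}
\end{align}
The expansion \eqref{eq:lin1} is valid for any positive definite $\Lambda$ in the definitions of $\Gamma$ and $\Nc$.
\end{lemma}

\begin{proof}
Both maps are built from products of bounded operators and smooth functions of invertible $u\times u$ matrices. They are therefore continuously differentiable in $(Z,S',T')$ near $(0,\Sigma,\Gamma)$. By the mean value inequality, it suffices to compute the derivatives in $Z$ at that point.

We have $G(Z)=\Phi+Z+O(\|Z\|^2)$. The maps $Q_G\Sigma G$ and $Q_G\Gamma G$ vanish at $Z=0$, and their derivatives are $\Sigma_0Z-Z\Delta$ and $\Sigma_0Z-Z\Lambda$. So the derivative of $\Psi$ is
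\[
\Sigma_0Z-Z\Delta-\Sigma_0(\Sigma_0Z-Z\Lambda)\Lambda^{-1}=-\Nc Z .
\]
The derivative of $H$ is $Z\Delta^{-1}\Phi^*+\Phi\Delta^{-1}Z^*$. Multiplying it by $B\Sigma=\eta^*\Delta\Phi^*$ gives $\eta^*Z^*$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:rate}}

\begin{proof}
For $\hat B_u$, choose an auxiliary sequence $\rho_n$ satisfying \eqref{eq:pen}. In part (ii), choose it so that also $\log(1/\ell_n)=o(n\rho_n^2)$. The two estimators can then be treated together.

\emph{Step 1: concentration.} Conditioning on the $R_nY_i$ shows that $\hat T$ is distributed as the sample second moment of $\nu$ independent $N(0,\Gamma_n)$ elements. Since $\Gamma_n\le\Sigma$ and $\nu\ge cn$,
\[
d_n=\|\hat S-\Sigma\|_2+\|\hat T-\Gamma_n\|_2+\|\hat U\|_2\qquad\text{satisfies}\qquad Ed_n^4\le Cn^{-2}.
\]
Let $t_n=\rho_n/\{6(2u+1)\}$, and let $\Omega_n$ be the event
\[
(1-t_n)\Sigma_n\le S\le(1+t_n)\Sigma_n,\qquad(1-t_n)P_n\Gamma_nP_n\le T\le(1+t_n)P_n\Gamma_nP_n .
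\]
For $m\le n$, all singular values of an $n\times m$ standard Gaussian matrix lie within $\sqrt m+s$ of $\sqrt n$, with probability at least $1-2e^{-s^2/2}$ \cite[Theorem II.13]{DS}. After whitening, and because $m_x=o(n\rho_n^2)$, this gives $P(\Omega_n^c)\le4\exp(-cn\rho_n^2)$. On $\Omega_n$, every $k$-frame in $\Hn$ satisfies
\begin{equation}\label{eq:unif}
|J_n(G)-\bar J_n(G)|\le-2k\log(1-t_n)\le3kt_n .
\end{equation}
Steps 2 and 3 take place on $\Omega_n$, and their $o$ and $O$ terms are uniform on that event.

\emph{Step 2: the global minimizer.} By \eqref{eq:unif} and Lemma \ref{lem:pop},
\[
J_n(\hat G_u)\le J_n^*+3ut_n+Ca_n,\qquad J_n(\hat G_k)\ge J_n^*-3kt_n .
\]
For $k>u$ we have $k+u\le(2u+1)(k-u)$. So the penalized criterion at $k$ exceeds that at $u$ by at least $(k-u)\rho_n/2-Ca_n>0$.

A frame of dimension $k<u$ has $\|Q_G\Phi\|=1$. By Lemma \ref{lem:pop}(i), there is $\tau>0$ such that $\bar J_n(G)\ge J_n^*+\tau$ for all such frames and all large $n$. So the penalized criterion at $k$ exceeds that at $u$ by at least $\tau-o(1)$. Hence $\hat u=u$.

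Finally, $\bar J_n(\hat G_u)-J_n^*\le6ut_n+Ca_n\to0$. By Lemma \ref{lem:pop}(i), we may rotate $\hat G_u$ so that $\hat G_u=G(\hat Z)$ with $\hat Z=o(1)$.

\emph{Step 3: the rate.} Since $\Sigma$ and $\Gamma$ are compact, $S\to\Sigma$ and $T\to\Gamma$ in norm. Let $\psi_n=\Psi(\Phi_n;S,T)$. Propositions \ref{prop:N} and \ref{prop:score}, together with \eqref{eq:lin1}, give
\begin{equation}\label{eq:Z}
\hat Z-Z_n=\Nc^{-1}\psi_n+o(\|\psi_n\|).
\end{equation}
Put $Q_n=Q_{\Phi_n}$, so that $Q_nP_n\Phi=0$. Then $Q_nP_n\Sigma P_n\Phi=-Q_nP_n\Sigma P_n^\perp\Phi=O(a_n)$. Also $Q_nP_n(\Gamma_n-\Sigma)=0$, because $\ran(\Gamma_n-\Sigma)\subseteq\Ec$. Consequently,
\begin{equation}\label{eq:psi}
\psi_n=Q_nP_n(\hat S-\Sigma)\Phi_n-Q_nSQ_nP_n(\hat T-\Gamma_n)\Phi_n(\Phi_n^*T\Phi_n)^{-1}+O(a_n),
\end{equation}
which is $O(d_n+a_n)$.

Because $\ran(P_nB^*)\subseteq\ran(\Phi_n)$, we have $BSH(\Phi_n;S)=BP_n$. Therefore
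\begin{equation}\label{eq:B}
\hat B_u-B_n=R_n\Big[BS\{H(\hat G_u;S)-H(\Phi_n;S)\}+(BP_n^\perp\hat S+\hat U)H(\hat G_u;S)\Big].
\end{equation}
Here $H(\hat G_u;S)\to\Phi\Delta^{-1}\Phi^*$ and $\|BP_n^\perp\hat S\|\le C(a_n+\|P_n^\perp\Phi\|d_n)$. Using \eqref{eq:lin2} and \eqref{eq:Z}, we obtain $\|\hat B-B_n\|_2\le C(d_n+a_n)$ on $\Omega_n$. This proves (i).

\emph{Step 4: moments.} Each $\hat B_k$ is a least squares fit, so $\|\hat B_kS^{1/2}\|_2^2\le n^{-1}\sum_i\|Y_i\|^2$. Also $\|S^{-1}\|\le\ell_n^{-1}\tr(\Sigma_n^{1/2}S^{-1}\Sigma_n^{1/2})$, and each diagonal entry in this trace is distributed as $n/\chi^2_{n-m_x+1}$. Hence $E\max_k\|\hat B_k\|_2^8\le C(m_x/\ell_n)^4$. By the Cauchy--Schwarz inequality,
\[
E\big(\|\hat B-B_n\|_2^4\,1_{\Omega_n^c}\big)\le C(1+m_x/\ell_n)^2e^{-cn\rho_n^2}=o(n^{-2}).
\]
Combining this with Step 3 gives
\begin{equation}\label{eq:fourth}
E\|\hat B-B_n\|_2^4\le C(n^{-2}+a_n^4).
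\end{equation}
Since $\|\hat B-B\|_2^2=\|\hat B-B_n\|_2^2+\|B_n-B\|_2^2$, the risk bound follows. Projection on the ball of radius $n$ does not increase the distance to $B_n$, and it bounds the contribution of $\Omega_n^c$ by $Cn^4P(\Omega_n^c)=o(n^{-2})$ for any $\ell_n$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:clt}}

\begin{proof}
If $X'$ is centered Gaussian with covariance at most $\Sigma$, then for any bounded $A$ and any $f$,
\begin{equation}\label{eq:gm}
E\{\|AX'\|^2\ip{X'}f^2\}\le3\|A\Sigma^{1/2}\|_2^2\,\|\Sigma\|\,\|f\|^2 .
\end{equation}
We have $\Phi_n\to\Phi$, and $\|(Q_nP_n-Q)\Sigma^{1/2}\|_2\to0$ by strong convergence. Also $Q\Sigma\Phi=Q\Gamma_n\Phi=0$. So \eqref{eq:psi} and \eqref{eq:gm} give
\[
\psi_n=\Xi_n+o_p(n^{-1/2}),\qquad \Xi_n=Q\hat S\Phi-\Sigma_0\hat T\Phi\Lambda^{-1}.
\]
Insert this in \eqref{eq:Z} and \eqref{eq:B}. The factor $R_n$ can be removed, because $R_n\eta^*\to\eta^*$ and $nE\|(I-R_n)\hat U\Phi\|_2^2\to0$. We obtain
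\begin{equation}\label{eq:exp}
\hat B-B=\hat U\Phi\Delta^{-1}\Phi^*+\eta^*(\Nc^{-1}\Xi_n)^*+o_p(n^{-1/2}).
\end{equation}

Let $\mathcal F$ be generated by all the $(\xi_i,\epsilon_i)$. The first term in \eqref{eq:exp} is $\mathcal F$-measurable. By the central limit theorem in Hilbert space, $\sqrt n$ times this term converges to $\sum_l\delta_l^{-1/2}\zeta_l\otimes\phi_l$.

The matrices $\Xs\Phi$ and $\Pi$ are also $\mathcal F$-measurable, whereas the vectors $\Xs e_j\sim N(0,\omega_jI_n)$ are independent of each other and of $\mathcal F$. We have $\Phi^*\Xi_n=0$ and
\begin{equation}\label{eq:rows}
\sqrt n\,\Xi_n^*e_j=n^{-1/2}\Big(\Xs\Phi-\frac n\nu\,\omega_j\Pi\Xs\Phi\Lambda^{-1}\Big)^T\Xs e_j .
\end{equation}
Given $\mathcal F$, these vectors are therefore independent and centered Gaussian, with covariances $\omega_j\hat N_j$. Writing $\hat\Lambda=\Phi^*\hat T\Phi$,
\[
\hat N_j=\Phi^*\hat S\Phi-\omega_j(\hat\Lambda\Lambda^{-1}+\Lambda^{-1}\hat\Lambda)+\frac n\nu\,\omega_j^2\Lambda^{-1}\hat\Lambda\Lambda^{-1}.
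\]
Hence $\sup_j\|\hat N_j-N_\kappa(\omega_j)\|\to0$ in probability.

Without changing the joint law, represent \eqref{eq:rows} as $(\omega_j\hat N_j)^{1/2}g_j$, with independent standard normal vectors $g_j$ that are independent of $\mathcal F$. Replacing $\hat N_j$ by $N_\kappa(\omega_j)$ changes $\sqrt n\,\Xi_n$ by an operator with conditional mean square at most
\[
u\tr(\Sigma)\sup_j\|\hat N_j^{1/2}-N_\kappa(\omega_j)^{1/2}\|^2=o_p(1).
\]
After this replacement, the second term in \eqref{eq:exp} is independent of the first, and $\sqrt n$ times it has the law of $\sum_j(\eta^*z_j)\otimes e_j$. This proves weak convergence. Convergence of the risk follows from \eqref{eq:fourth}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:eff}}

We use the convolution and minimax theorems of \cite[Theorems 3.11.2 and 3.11.5]{VW}, in the following form. Suppose that experiments indexed by an inner product space are locally asymptotically normal, and that a Hilbert-valued parameter has a continuous linear derivative $\dot B$. Suppose that $\Gs=\sum_i\gamma_i\dot Bh_i$ converges, where $\{h_i\}$ is an orthonormal basis and the $\gamma_i$ are independent $N(0,1)$. Then the limit law of a regular estimator is that of $\Gs$ plus an independent element. Also, for a lower semicontinuous nondecreasing loss of the norm, the local asymptotic minimax risk, defined as in \eqref{eq:LAM}, is at least the expected loss of $\Gs$.

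\begin{proof}
Let $w=V^*\Se^{-1/2}\epsilon\sim N(0,K)$, defined as a mean-square convergent series in the eigenbasis of $\Se$. Put
\[
s_j=x_j\{(I-\omega_j\Delta^{-1})\xi+\omega_jw\}.
\]
The $s_j$ are uncorrelated with each other and with $\epsilon\otimes\xi$, and $\Var(s_j)=\omega_jN(\omega_j)$.

Restrict $h$ to a finite-dimensional subspace of $\mathcal T$. Then $O_h$ moves finitely many coordinates of $X$, and $(B^h-B)X$ stays in a finite-dimensional subspace of $\ran(\Se^{1/2})$. By the Cameron--Martin formula, the experiment reduces to that of a nondegenerate finite-dimensional Gaussian vector whose covariance is smooth in $h$. It is therefore locally asymptotically normal.

To first order, $O_h^*X=X-Z\xi+\Phi Z^*X$ and $B^hX=BX+F\xi+\eta^*Z^*X$. With $Z_j=Z^*e_j$, the score and its variance are thus
\[
\dot l_h=\ip{\Se^{-1}F\xi}{\epsilon}+\sum_j\frac{Z_j^Ts_j}{\omega_j},\qquad E\dot l_h^2=\|\Se^{-1/2}F\Delta^{1/2}\|_2^2+\sum_j\frac{Z_j^TN(\omega_j)Z_j}{\omega_j}.
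\]
The derivative $\dot Bh=F\Phi^*+\eta^*Z^*$ is continuous for this norm, by Proposition \ref{prop:N}. The norm is block diagonal, and choosing an orthonormal basis in each block shows that $\Gs$ has the law of $\Gs_0$. This proves both lower bounds.

Now let $\kappa=0$, and set $r=\Lambda(\Delta^{-1}\xi-w)$ and $r^{(n)}=\xi-E(\xi\mid R_nY)$. The vector $r$ is uncorrelated with $Y$, and $\Var(r)=\Cov(r,\xi)=\Lambda$. Hence $E\|r^{(n)}-r\|^2=\tr(\Lambda_n-\Lambda)\to0$. Let $A$ and $A_n$ be the $n\times u$ matrices of sample values of $r$ and $r^{(n)}$. Then $\Pi\Xs\Phi=\Pi A_n$, and $E\|(I-\Pi)A_n\|_2^2=m_y\tr(\Lambda_n)=o(n)$. So $E\|(n/\nu)\Pi\Xs\Phi-A\|_2^2=o(n)$.

Since $\sum_j\omega_j^3<\infty$, we may replace $(n/\nu)\Pi\Xs\Phi$ by $A$ in \eqref{eq:rows}, with a total error of $o_p(1)$. Note that $s_j=x_j(\xi-\omega_j\Lambda^{-1}r)$. So \eqref{eq:exp} says that $\hat B$ is asymptotically linear with influence function
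\[
\varphi=\epsilon\otimes\Phi\Delta^{-1}\xi+\sum_j\{\eta^*N(\omega_j)^{-1}s_j\}\otimes e_j .
\]
The covariances above give $E(\varphi\,\dot l_h)=\dot Bh$, and Le Cam's third lemma yields regularity.

Finally, the fourth moment of the one-observation likelihood ratio at $th$ is smooth near $t=0$ and has its minimum value $1$ there. The likelihood ratio of the whole sample at $h/\sqrt n$ therefore has a bounded fourth moment. By H\"older's inequality and \eqref{eq:fourth}, $E_{n,h}\|\sqrt n(\hat B-B^{h/\sqrt n})\|_2^3$ is bounded. So the risk converges to $E\|\Gs_0\|_2^2$ for every $h$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:nec}}

\begin{proof}
(i) Take a unit vector $y\in\ran(B)$ and a unit eigenvector $\phi\in\Ec$ of $\Sigma$, with eigenvalue $\lambda$. The operators $B+t\,y\otimes\phi$ with $|t|\le\delta$ lie in $\mathcal B$. They form a locally asymptotically normal family with information $i=\lambda\|\Se^{-1/2}y\|^2$. Apply the minimax theorem to the estimator $\ip y{(\tilde B-B)\phi}$ of $t$, with loss $1\{|\cdot|>M\}$. The lower limit of the supremum in the statement is then at least $P(|N(0,1/i)|>M)$. Since $\dim\Ec=\infty$ and $\Sigma$ is compact, $\lambda$ can be taken arbitrarily small.

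(ii) Let $\hat r(G)$ be the sample coefficient of determination for the regression of $Y$ on $G^*X$. For fixed $k$, $J_n(G)$ equals $\log\{1-\hat r(G)\}+\hat D(G)$ up to a constant, where $\hat D\ge0$ is defined in \eqref{eq:glm}. We will find a direction that fits noise and has small $\hat D$.

Let $p=\lfloor\gamma n/4\rfloor$, and let $\hat\lambda_j$ be the ordered eigenvalues of $S$. By the singular value bound, with probability tending to one, $S\le5\Sigma_n$, and $\ip f{Sf}\ge\ip f{\Sigma f}/20$ on the span of the first $2p$ eigenvectors of $\Sigma$. The min--max principle then gives $\hat\lambda_p\le5\lambda_p$ and $\hat\lambda_{2p}\ge\lambda_{2p}/20$. So $\log(\hat\lambda_p/\hat\lambda_{2p})\le L_0$ for a constant $L_0=L_0(\Sigma)\ge1$.

Let $s=\lceil4L_0^2/\gamma\rceil$ and $q=\lfloor p/s\rfloor$. Among $s$ disjoint runs of $q$ consecutive indices in $(p,2p]$, there is one over which $\log\hat\lambda_j$ varies by at most $L_0/s$. It can be chosen as a function of the $X_i$ alone. Regress $Y$ on the $q$ principal components in this run, and let $g$ be the normalized coefficient function. Kantorovich's inequality gives
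\[
\hat D(g)\le\log\cosh^2\frac{L_0}{2s}\le\frac{L_0^2}{4s^2}\le\frac{\gamma}{16s}.
\]
Given the $X_i$, the fitted sum of squares is $\sigma^2=\Var(\epsilon)$ times a noncentral $\chi^2_q$ variable. Put $r_0=\min\{1/2,\ 1-e^{-\gamma/(16s)}\}$. The hypothesis of the theorem reads $\sigma^2>(1-r_0)\Var(Y)$, so $\hat r(g)\ge\gamma/(8s)-o_p(1)$.

For $k<q$, extend $g$ to a $k$-frame by eigenvectors of $S$ outside the run. For $k\ge q$, take $k$ eigenvectors of $S$ that include the whole run. In both cases the frame has $\hat D\le\hat D(g)$ and $\hat r\ge\hat r(g)$. Comparing $\hat G_k$ with this frame yields
\[
\max_{k\ge1}\log\{1-\hat r(\hat G_k)\}\le-\frac{\gamma}{16s}+o_p(1).
\]
Uniformly in $k\ge1$, the mean squared residual of $\hat B_k$ is thus at most $(1-r_0)\Var(Y)+o_p(1)$, and $(1-r_0)\Var(Y)<\sigma^2$. But for every fixed $M$,
\[
\inf_{\|B'\|\le M}\frac1n\sum_i(Y_i-B'X_i)^2\ge\frac1n\sum_i\epsilon_i^2-2(M+\|B\|)\|\hat U\|\overset p\to\sigma^2 .
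\]
Hence $\min_{k\ge1}\|\hat B_k\|>M$ with probability tending to one.
\end{proof}

\subsection{Proof of Theorem \ref{thm:free}}

\begin{proof}
Let $M=\sum_{k\ge0}\Sigma^{k+1}B^*B\Sigma^{k+1}/k!$. By Proposition \ref{prop:N}(i), its range is $\Ec$. Since $\|\hat S^k-\Sigma^k\|\le k\max(\|\hat S\|,\|\Sigma\|)^{k-1}\|\hat S-\Sigma\|$, we have $\|\hat M-M\|=O_p(n^{-1/2})$. By the Weyl and Davis--Kahan inequalities, $\tilde G$ has $u$ columns with probability tending to one, and its coordinate $Z_0$ is $O_p(n^{-1/2})$.

A rotation of $\tilde G$ rotates $\tilde Z$ in the same way and leaves $\check B$ unchanged. So we may take $\tilde G=G(Z_0)=\Phi+Z_0+O_p(n^{-1})$. By \eqref{eq:lin1},
\[
\Psi(\tilde G;\hat S,\hat T)=\Psi(\Phi;\hat S,\hat T)-\Nc Z_0+o_p(n^{-1/2})=\Xi_n-\Nc Z_0+o_p(n^{-1/2}).
\]
The linear map on the left of \eqref{eq:newton} converges to $\Nc$ in norm, in probability. Hence
\[
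\tilde G+\tilde Z=\Phi+\Nc^{-1}\Xi_n+o_p(n^{-1/2}),
\]
and the range of this operator has coordinate $\Nc^{-1}\Xi_n+o_p(n^{-1/2})$. Now $H(G;\hat S)$ depends only on $\ran(G)$, and $B\hat SH(\Phi;\hat S)=B$. So \eqref{eq:lin2} shows that $\check B$ satisfies \eqref{eq:exp}. The limit law and regularity were derived above from \eqref{eq:exp}, using only $R_n\to I$ and $m_y=o(n)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:glm}}

\begin{proof}
\emph{Step 1: consistency.} Give $\mathcal V_n=\Rs\times(\Hn+\Ec)$ the norm $\|(a,f)\|_\Sigma^2=a^2+\ip f{\Sigma f}$. Its dimension is $o(n)$. With $t_i=a+\ip f{X_i}$ and $\mu_i=b'(\theta_i)$, define the convex function
\[
\mathcal L(a,f)=\frac1n\sum_i\{b(\theta_i+t_i)-b(\theta_i)-Y_it_i\}.
\]
Up to an additive constant, \eqref{eq:glm} equals $2\mathcal L(a-\alpha,Gv-\beta)+\hat D(G)$. Let $\underline b(\theta)=\min\{1,\min_{|s|\le1}b''(\theta+s)\}>0$. By Taylor's formula and convexity,
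\[
\mathcal L(a,f)\ge-\frac1n\sum_i(Y_i-\mu_i)t_i+\frac1{2n}\sum_i\underline b(\theta_i)\min(t_i^2,1).
\]

Fix $r>0$, and note that $Et_i^4\le3(Et_i^2)^2$. On the ball of radius $r$, the supremum of the first average has mean square at most $Cr^2\dim(\mathcal V_n)/n\to0$. The maps $t\mapsto\underline b(\theta_i)\min(t^2,1)$ are $2$-Lipschitz and vanish at zero. By symmetrization and the contraction inequality \cite[Theorem 4.12]{LT}, the second average differs from its mean by $O_p(r\{\dim(\mathcal V_n)/n\}^{1/2})$, uniformly on the ball.

On the sphere of radius $r$, the Paley--Zygmund inequality gives $P(t_i^2\ge r^2/2)\ge1/12$. Choose $b_0>0$ with $P\{\underline b(\theta)<b_0\}\le1/24$. Then the mean of the second term is at least $b_0\min(r^2/2,1)/48$. So there is $c_r>0$ such that, with probability tending to one, $\mathcal L\ge c_r$ on the sphere. By convexity and $\mathcal L(0)=0$, it follows that $\mathcal L\ge c_r\|\cdot\|_\Sigma/r$ outside the ball. Since $\hat D\ge0$ and the set of frames in $\Hn$ is compact, a minimizer then exists.

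As in \eqref{eq:unif}, $\hat D-D_n=o_p(1)$ uniformly over $u$-frames. By Lemma \ref{lem:pop}(ii) and $\Phi_n\eta\to\beta$, we have $2\mathcal L(0,\Phi_n\eta-\beta)+\hat D(\Phi_n)=o_p(1)$. Comparison with this point gives $\|(\hat\alpha-\alpha,\hat\beta-\beta)\|_\Sigma=o_p(1)$. Since $\mathcal L\ge-o_p(1)$ on the unit ball, it also gives $D_n(\hat G)=o_p(1)$.

Apply Lemma \ref{lem:id} along almost surely convergent subsequences. After a rotation, $\hat G=G(\hat Z)$ with $\hat Z=o_p(1)$. Then $\hat\eta=(\hat G^*\Sigma\hat G)^{-1}\hat G^*\Sigma\hat\beta\to\eta$ in probability.

\emph{Step 2: expansion.} Let $\tau_n=n^{-1/2}+|\hat\alpha-\alpha|+\|\hat\eta-\eta\|+\|\hat Z\|$, so that $\hat\beta-\beta=\Phi(\hat\eta-\eta)+\hat Z\eta+o_p(\tau_n)$. Let $(q_0,q_1)=n^{-1}\sum_i(Y_i-\mu_i)(1,X_i)$, and let $(\hat q_0,\hat q_1)$ be the same average with fitted means. The bound on $b'''$ and the finiteness of $Ee^{C\|X\|}$ for every $C$ justify a Taylor expansion in $\Rs\times\HX$ with remainder $O_p(\tau_n^2)$. By the law of large numbers and the independence of $QX$ and $\xi$,
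\begin{align*}
(\hat q_0,\Phi^*\hat q_1)&=(q_0,\Phi^*q_1)-\mathcal I(\hat\alpha-\alpha,\hat\eta-\eta)+o_p(\tau_n),\\
Q\hat q_1&=Qq_1-\bar w\Sigma_0\hat Z\eta+o_p(\tau_n).
\end{align*}
In particular, $\hat q_1=O_p(\tau_n)$. Stationarity in $(a,v)$ gives $\hat q_0=0$ and $\hat G^*\hat q_1=0$. Hence
\begin{equation}\label{eq:g1}
\mathcal I(\hat\alpha-\alpha,\hat\eta-\eta)=(q_0,\Phi^*q_1)+o_p(\tau_n).
\end{equation}
Stationarity in $G$, combined with \eqref{eq:L}, gives
\[
\Psi(\hat G;S,S)+Q_{\hat G}SQ_{\hat G}\,\hat q_1\hat\eta^T=0 .
\]
By \eqref{eq:gm} and $\|P_n^\perp\Phi\|=o(n^{-1/2})$, we have $QS\Phi=Q\hat S\Phi+o_p(n^{-1/2})$. Apply \eqref{eq:lin1} with $Z'=0$ and $\Lambda=\Delta$, and insert the expansion of $Q\hat q_1$. The result is
\begin{equation}\label{eq:g2}
\Nc\hat Z=Q\hat S\Phi-\Sigma_0\hat S\Phi\Delta^{-1}+\Sigma_0q_1\eta^T+o_p(\tau_n),
\end{equation}
where $\Nc$ now has $K=\bar w\eta\eta^T$. It is invertible, since the proof of Proposition \ref{prop:N}(ii) used only that $K\ge0$ and that $Kv=0$ implies $\eta^*v=0$.

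The leading terms on the right of \eqref{eq:g1} and \eqref{eq:g2} are averages of independent, identically distributed, centered and square integrable elements. So $\tau_n=O_p(n^{-1/2})$. In \eqref{eq:g2}, the component of a summand along $e_j$ is
\[
x_j\big[(I-\omega_j\Delta^{-1})\xi+\omega_j\{Y-b'(\theta)\}\eta\big],
\]
which has covariance $\omega_jN(\omega_j)$. These components are uncorrelated with each other and with the summand in \eqref{eq:g1}, whose covariance is $\mathcal I$. The central limit theorem in Hilbert space completes the proof.
\end{proof}

\end{document}
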